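# From Equivalence Queries to PAC Learning: A Short Proof by Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yarullin and Obiedkov showed that an exact-learning algorithm becomes probably approximately correct when its $i$th equivalence query is replaced by a number of random samples logarithmic in $i$. We prove their general theorem, together with its product-form strengthening, by exhibiting one event that forces success and does not depend on the learning algorithm. We show that the product bound is tight and derive the sample bounds and the application to implication bases. The proof is considerably shorter than the original, though not shorter than the classical union bound for the weaker, additive form.

*Keywords:* Coupling, Equivalence Queries, Formal Concept Analysis, Implications, PAC Learning

## 1. Introduction

In formal concept analysis, the dependencies between the attributes of a data set are summarized by an implication basis [1]. Such a basis can be exponentially larger than the data, which motivates computing it approximately [2], in the sense of probably approximately correct (PAC) learning [3].

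One route goes through learning with queries. Angluin, Frazier, and Pitt learn Horn formulas exactly from membership and equivalence queries [4]. Angluin showed that equivalence queries can be traded for random tests, the $i$th test having size linear in $i$ [5]. Borchmann, Hanika, and Obiedkov combined these results to approximate a basis using only implication queries [6]. Yarullin and Obiedkov then proved that the permitted failure probability $\delta$ may be divided among the tests in arbitrary positive shares $\lambda_i$, so that tests of logarithmic size suffice [7, Theorems 1 and 2]. They also raised the success guarantee from $1-\delta$ to $\prod_i(1-\lambda_i)$ [7, Proposition 1].

The obstacle in any such proof is that each hypothesis depends on the earlier tests. In [7], it is handled by conditioning on the stopping time, deriving a recurrence for the probability of failure within $n$ tests, and solving a comparison recurrence to obtain the product. The simplest earlier argument we know is Angluin's: fix the history before the $i$th test, bound the probability of a wrong acceptance by $\lambda_i$, average over histories, and sum over $i$. It is given in [5] for $\lambda_i=\delta/2^i$, but works for any shares. Equal shares are common in lecture notes [8], and inverse-square shares appear in sequential PAC learning [9].

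We instead assign one independent uniform number $u_i$ to each test before the algorithm starts. The single event "$u_i\ge\lambda_i$ for all $i$" then forces success for every algorithm, target, and distribution. Its probability is exactly the product, so both forms of the theorem follow at once, with no stopping time, recurrence, or case split over the failing test. The ingredients are standard. Coupling binary outcomes through a uniform number is used in an adaptive setting in, for example, [10, Section 10]. The product is Šidák's bound [11], stated for an infinite sequence of independent tests in [12, Proposition 1]. Our contribution is to apply them to this theorem.

The simplification has a limit. For the bound $1-\delta$ alone, Angluin's argument already takes only a few lines, and we have not found a strictly shorter one. Compared with it, we obtain the sharp bound at about the same length and remove the learning algorithm from the probability calculation.

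Section 2 fixes the terminology. Section 3 proves the theorem, counts the samples, and establishes tightness. Section 4 treats implication bases. No proof relies on a cited result.

## 2. Preliminaries

### 2.1. Formal Contexts and Implications

This subsection is needed only in Section 4. A *formal context* $\mathbb K=(G,M,I)$ consists of a set $G$ of objects, a finite set $M$ of attributes, and a relation $I\subseteq G\times M$ recording which attributes each object has. For $X\subseteq M$, let $X''$ be the set of attributes shared by all objects having every attribute in $X$. The map $X\mapsto X''$ is extensive, monotone, and idempotent. We call $X$ *closed* if $X=X''$.

An *implication* $A\to B$, where $A,B\subseteq M$, is *valid* if $B\subseteq A''$. A set $X$ *refutes* it if $A\subseteq X$ and $B\not\subseteq X$. A *model* of a set of implications is a subset of $M$ refuting none of them. A *basis* of $\mathbb K$ is a set of valid implications whose models are exactly the closed sets. A set of implications is an *$\epsilon$-Horn approximation* of $\mathbb K$ if its family of models and the family of closed sets differ in at most $\epsilon2^{|M|}$ members.

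### 2.2. Queries and Concept Learning

Let $C$ be an unknown subset of a finite set $U$, and let $\mathcal D$ be a distribution on $U$. Each call to the *sampling oracle* $EX$ draws $x$ from $\mathcal D$, independently of everything before it, and reports $x$ and whether $x\in C$. Put
$$\operatorname{dist}(H,C)=\mathcal D(H\triangle C).$$
A hypothesis $H\subseteq U$ is an *$\epsilon$-approximation* of $C$ if this distance is at most $\epsilon$.

An *equivalence query* on $H$ is answered by `True` if $H=C$, and otherwise by a *counterexample* from $H\triangle C$. An *exact-learning algorithm* halts with output $C$ whichever counterexamples it is given. It may also use other oracles, which we leave unchanged. As in [7], it stops and outputs its current hypothesis as soon as an equivalence query is answered by `True`.

## 3. Stochastic Equivalence Testing

Fix positive integers $q_1,q_2,\ldots$. The *modified algorithm* replaces the $i$th equivalence query by a *test*: call $EX$ up to $q_i$ times and return the first counterexample found. If there is none, the test *accepts* the hypothesis by answering `True`.

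For a hypothesis at distance $d$ from $C$, the test accepts with probability $(1-d)^{q_i}$. It returns a given counterexample $x$ with probability $\mathcal D(x)\sum_{j=0}^{q_i-1}(1-d)^j$, which is proportional to $\mathcal D(x)$.

### 3.1. Why Do Few Calls to EX Suffice?

The following statement contains both Theorem 1 and Proposition 1 of [7].

**Theorem 1.** *Let $0<\epsilon,\delta<1$, let $\lambda_1,\lambda_2,\ldots$ be positive numbers with $\sum_i\lambda_i\le\delta$, and set*
$$q_i=\lceil\log_{1-\epsilon}\lambda_i\rceil.$$
*For every exact-learning algorithm, target $C$, and distribution $\mathcal D$, the modified algorithm halts, and its output $H$ satisfies*
$$\Pr(\operatorname{dist}(H,C)\le\epsilon)\ \ge\ \prod_{i=1}^\infty(1-\lambda_i)\ \ge\ 1-\delta.$$

*Proof.* Draw $u_1,u_2,\ldots$ independently and uniformly from $[0,1)$. Carry out the $i$th test, on a hypothesis at distance $d$ from $C$, as follows: accept if $u_i<(1-d)^{q_i}$, and otherwise draw a counterexample with probability proportional to $\mathcal D$. Since $u_i$ is not used before this test, the algorithm's run has the same distribution as before.

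If $d>\epsilon$, then $(1-d)^{q_i}\le\lambda_i$. Thus, when $u_i\ge\lambda_i$ for all $i$, only $\epsilon$-approximations can be accepted. A run in which nothing is accepted is a run of the exact algorithm, so it halts with output $C$. Hence
$$\Pr(\operatorname{dist}(H,C)\le\epsilon)\ge\Pr(\forall i\colon u_i\ge\lambda_i)=\prod_i(1-\lambda_i)\ge1-\sum_i\lambda_i\ge1-\delta.\qquad\square$$

The numbers $u_i$ and the distance $d$ belong to the analysis only. The algorithm never needs them.

Taking $\lambda_i=\delta/(i(i+1))$, whose sum is $\delta$, and using $-\ln(1-\epsilon)\ge\epsilon$ gives the logarithmic bound
$$q_i\le\left\lceil\frac1\epsilon\ln\frac{i(i+1)}\delta\right\rceil.\tag{1}$$

Suppose the exact algorithm asks at most $k\ge1$ equivalence queries. The modified algorithm then performs at most $k$ tests, since all its answers before the last are correct. In the worst case, each test uses its whole allowance, and the number of calls to $EX$ is $Q_k=q_1+\dots+q_k$. The next statement is Theorem 2 of [7].

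**Theorem 2.** *Let $0<\epsilon,\delta\le1/2$. With absolute implied constants,*

1. *$Q_k=\Theta\left(\frac k\epsilon\left(k+\log\frac1\delta\right)\right)$ for $\lambda_i=\delta/2^i$;*
2. *$Q_k=\Theta\left(\frac k\epsilon\left(\log k+\log\frac1\delta\right)\right)$ for $\lambda_i=\delta/(i(i+1))$.*

*Proof.* Put $t_i=\ln(1/\lambda_i)$, so that $t_i\ge\ln2>\epsilon$. From $\epsilon\le-\ln(1-\epsilon)\le2\epsilon$, we get
$$\frac{t_i}{2\epsilon}\le q_i\le\frac{2t_i}\epsilon.$$
Both sequences $\lambda_i$ decrease and satisfy $\lambda_{2i}\ge\lambda_i^2$. Therefore $t_i\le t_k$ for $i\le k$, and $t_i\ge t_k/2$ for $i\ge k/2$. It follows that
$$\frac{kt_k}{8\epsilon}\le Q_k\le\frac{2kt_k}\epsilon.$$
In the first case, $t_k=k\ln2+\ln(1/\delta)$. In the second, $\ln(k/\delta)\le t_k\le2\ln(k/\delta)$. $\square$

### 3.2. Does the Argument Lose Anything?

The event used in Theorem 1 ignores the algorithm entirely. In the worst case, nothing is lost by this.

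**Proposition 1.** *Let $0<\epsilon<1$, let $q_1,q_2,\ldots$ be any positive integers, and put $a_i=(1-\epsilon)^{q_i}$. The infimum of $\Pr(\operatorname{dist}(H,C)\le\epsilon)$ over all finite sets $U$, exact-learning algorithms, targets, and distributions is $\prod_i(1-a_i)$.*

*Proof.* The proof of Theorem 1, with $a_i$ in place of $\lambda_i$, shows that the product is a lower bound. The condition on the sum was used only in its last step.

Conversely, fix $k$ and $\eta\in(\epsilon,1)$, and choose $n$ with $\eta(1-k/n)>\epsilon$. Let $U=\{0,\ldots,n\}$ and $C=\{1,\ldots,n\}$. Give mass $\eta/n$ to each element of $C$ and mass $1-\eta$ to $0$. Consider the algorithm that starts with the empty hypothesis and adds each counterexample to it.

For $i\le k$, its $i$th hypothesis is at distance $\eta(1-(i-1)/n)\in(\epsilon,\eta]$ from $C$. Success therefore requires the first $k$ tests to return counterexamples, which has probability at most $\prod_{i\le k}(1-(1-\eta)^{q_i})$. Let $\eta$ decrease to $\epsilon$, and then let $k\to\infty$. $\square$

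Thus a sequence of test sizes guarantees confidence $1-\delta$ for all algorithms if and only if $\prod_i(1-a_i)\ge1-\delta$.

This extends the lower bound of [7, Section 4.2], which concerns sequences obtained from Theorem 1, to every sequence with that guarantee. Indeed, for $\epsilon,\delta\le1/2$, the criterion implies $\sum_i a_i\le-\ln(1-\delta)\le\sqrt\delta$. Applying the inequality of arithmetic and geometric means as in [7], we obtain $k(1-\epsilon)^{Q_k/k}\le\sqrt\delta$, and so
$$Q_k\ge\frac{k\ln(k/\sqrt\delta)}{-\ln(1-\epsilon)}\ge\frac k{4\epsilon}\ln\frac k\delta.$$
The worst case $Q_k$ does occur. For $k\ge2$ and $n=k-1$, the algorithm above asks $k$ equivalence queries, and its modification uses all $Q_k$ calls with positive probability.

## 4. Application to Implication Bases

Suppose that $\mathbb K$ is accessible through an *implication oracle*, which tells whether a given implication is valid. Put $m=|M|$. A set $X$ is closed exactly when no implication $X\to\{a\}$ with $a\in M\setminus X$ is valid, so checking closedness takes at most $m$ queries. This lets us simulate $EX$ for the uniform distribution on $U=2^M$, with the family of closed sets as the target.

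We use the algorithm of [4] in the form given in [6, 7]. Its hypothesis is the family of models of a list of implications $A_j\to B_j$, initially empty. It treats a counterexample $X$ as follows.

- If $X$ is closed, it replaces $B_j$ by $B_j\cap X$ in every implication refuted by $X$.
- Otherwise, $X$ is a model of the list. The algorithm finds the least $j$ such that $A_j\not\subseteq X$ and $A_j\cap X$ is not closed, and replaces $A_j$ by $A_j\cap X$. If there is no such $j$, it appends $X\to M$.

The following lemma and its invariants come from the analyses in [4, 13]. We include a proof for completeness.

**Lemma 1.** *The list is never longer than a basis $\mathcal L$ of $\mathbb K$. When it has length $r$, at most $r(2m+1)$ counterexamples have been processed.*

*Proof.* The algorithm maintains three properties:

(a) $A_j$ is not closed;

(b) $A_j''\subseteq B_j$;

(c) $(A_i\cap A_j)''\subseteq A_j$ for $i<j$.

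Property (a) holds by construction. Property (b) holds because a conclusion starts as $M$, premises only shrink, and $B_j$ is intersected only with closed supersets of $A_j$.

For (c), suppose that $X$ creates or shrinks the $j$th premise, and let $i<j$. Either $A_i\cap X$ is closed, or $A_i\subseteq X$ and then $A_i''\subseteq B_i\subseteq X$. In both cases, $(A_i\cap X)''\subseteq X$. This is (c) for a new premise $X$. For a shrunk premise, it combines with the previous instance of (c) to give $(A_i\cap A_j\cap X)''\subseteq A_j\cap X$. Pairs in which $j$ is the smaller index retain (c) by monotonicity.

By (a), each premise refutes some $P\to Q\in\mathcal L$. If $A_i$ and $A_j$ with $i<j$ refuted the same one, we would have
$$Q\subseteq P''\subseteq(A_i\cap A_j)''\subseteq A_j,$$
a contradiction. This proves the first claim. The second holds because every counterexample either appends an implication or deletes an attribute from a premise or a conclusion. $\square$

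With a true equivalence oracle, the algorithm therefore halts. It does so only on the answer `True`, so it is an exact-learning algorithm. We can now recover Theorem 4 of [7].

**Theorem 3.** *Let $0<\epsilon,\delta<1$ and $q_i=\lceil\log_{1-\epsilon}(\delta/(i(i+1)))\rceil$. With probability at least $1-\delta$, the modified algorithm outputs an $\epsilon$-Horn approximation of $\mathbb K$. If its output has $h$ implications and $k=h(2m+1)+1$, it asks at most*
$$mk\left(h+\left\lceil\frac1\epsilon\ln\frac{k(k+1)}\delta\right\rceil\right)$$
*implication queries. For $hm\ge2$, this is $O\left(hm^2\left(h+\frac1\epsilon\log\frac{hm}\delta\right)\right)$.*

*Proof.* Theorem 1 gives the probability bound. By Lemma 1, there are at most $k$ tests. Each test, together with the update following it, needs at most $q_k+h$ closedness checks, and each check needs at most $m$ implication queries. Now apply (1). $\square$

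## 5. Summary and Outlook

Stochastic equivalence testing succeeds whenever independent uniform numbers $u_i$ all clear their thresholds $\lambda_i$. This observation proves the theorem of Yarullin and Obiedkov in its product form, and a matching example shows exactly which sequences of test sizes work for all algorithms.

The lower bound in Section 3.2 concerns test sizes fixed in advance. Other conversions can do better: Littlestone removes the factor $\log k$ for mistake-bounded learners by selecting among several hypotheses [14]. Our example also leaves open whether shorter tests suffice for the particular algorithm of Section 4.

## References

[1] B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

[2] H. A. Kautz, M. J. Kearns, B. Selman, Horn approximations of empirical data, Artificial Intelligence 74 (1) (1995) 129–145.

[3] L. G. Valiant, A theory of the learnable, Communications of the ACM 27 (11) (1984) 1134–1142.

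[4] D. Angluin, M. Frazier, L. Pitt, Learning conjunctions of Horn clauses, Machine Learning 9 (1992) 147–164.

[5] D. Angluin, Queries and concept learning, Machine Learning 2 (4) (1988) 319–342.

[6] D. Borchmann, T. Hanika, S. Obiedkov, Probably approximately correct learning of Horn envelopes from queries, Discrete Applied Mathematics 273 (2020) 30–42.

[7] R. Yarullin, S. Obiedkov, From equivalence queries to PAC learning: The case of implication theories, International Journal of Approximate Reasoning 127 (2020) 1–16.

[8] S. O. Chan, Notes 8: Online to PAC conversion, CSCI4230 lecture notes based on notes by R. Servedio, Chinese University of Hong Kong, 2021.

[9] D. Schuurmans, R. Greiner, Sequential PAC learning, in: Proceedings of COLT 1995, ACM, 1995, pp. 377–384.

[10] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev, Adversarial laws of large numbers and optimal regret in online classification, arXiv:2101.09054 (2021).

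[11] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, Journal of the American Statistical Association 62 (1967) 626–633.

[12] J. Tian, A. Ramdas, Online control of the familywise error rate, arXiv:1910.04900 (2019).

[13] M. Arias, J. L. Balcázar, Construction and learnability of canonical Horn formulas, Machine Learning 85 (3) (2011) 273–297.

[14] N. Littlestone, From on-line to batch learning, in: Proceedings of COLT 1989, Morgan Kaufmann, 1989, pp. 269–284.
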